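\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ni}{\mathcal{N}_i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A short proof that dispersed equilibria of the Lohe model on $\Sn$, $n\geq2$, are unstable under small drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lohe model describes a swarm of agents that try to agree on a point of the $n$-sphere while each is subject to its own rotational drift. Markdahl, Proverbio, and Goncalves gave an explicit bound on the drift below which, for $n\geq2$ and any connected undirected network, every equilibrium that does not fit in an open hemisphere is exponentially unstable. Their proof uses a nonconvex optimization problem, a case analysis in the number of agents, and an eigenvalue perturbation theorem. This paper proves the same theorem, with the same constant, by estimating one trace from both sides. The lower estimate is Jensen's inequality along a single path of the network. The upper estimate is the Cauchy--Schwarz inequality in a basis that makes the linearization triangular.
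\end{abstract}

\section{INTRODUCTION}

\noindent Robots that must point in a common direction face a consensus problem on a sphere. A simple protocol lets each robot turn towards a weighted sum of the directions of its neighbors. Adding an individual rotation to each robot gives the heterogeneous Lohe model, a higher-dimensional version of the Kuramoto model \cite{olfati,lohe}. The rotations represent bias, and one would like to know that a small bias cannot stabilize a swarm that is spread around the sphere. Markdahl, Proverbio, and Goncalves \cite[Theorem~5]{mpg} give such a guarantee for spheres of dimension $n\geq2$ and connected undirected networks. If the rotations satisfy an explicit bound, then all dispersed equilibria are exponentially unstable.

This paper gives a short, self-contained proof of their theorem, based on two observations. First, dispersion is only needed for one hemisphere, the one whose pole is an agent at the center of the network. The relevant angles can then be taken in $[0,\pi/2]$, where the function to be minimized is convex. Second, there is no need to compare the spectra of the systems with and without drift. The trace that detects instability can be evaluated directly in a triangularizing basis of the system with drift.

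\subsection{Literature review}

\noindent For the model without drift, $n\geq2$, and connected undirected networks, Markdahl, Thunberg, and Goncalves \cite{mtg} prove that all equilibria except consensus are exponentially unstable. The trace identity \eqref{eq:trace} below is theirs, and we rederive it in one line. Related averaging arguments are used for nonconvex synchronization problems \cite{mcrae} and for discrete-time consensus \cite{ts}. When the linearization is not symmetric, positivity of this trace need not produce an unstable eigenvalue, as an example on directed networks shows \cite{st}.

The closest work is \cite{mpg}. There the trace bounds the top eigenvalue of the symmetric part of the linearization. The bound is minimized by a reduction to path graphs, Lagrange multipliers, and a comparison of two families of critical points, with separate calculations for two, three, and four agents. A theorem of Kahan \cite{kahan} then accounts for the drift. We keep the trace and the idea of following a path, and replace the minimization and the perturbation theorem by a few lines each. The later article \cite{mpmg} addresses almost global convergence, which is not considered here. Our comparison of proofs is with \cite{mpg}; we know of no simpler earlier proof, but have not examined the proofs in \cite{mpmg}.

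The tools we use are classical. The center of a tree goes back to Jordan \cite{jordan}. Comparing off-diagonal entries in a Schur basis is the standard device behind perturbation bounds of Kahan's type, see \cite{kahan,xu}. It is usually followed by the Hoffman--Wielandt theorem, which we do not need.

\section{PRELIMINARIES}

\noindent Write $\Sn$ for the unit sphere in $\R^{n+1}$. For matrices, $\|\cdot\|_2$ is the induced Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. The network is a connected, undirected, simple graph with nodes $\V=\{1,\ldots,N\}$, $N\geq2$, and edges $\E$. Agent $i$ has neighbor set $\Ni$ and state $x_i\in\Sn$. The matrix $P_i=I-x_ix_i^\top$ projects onto the tangent space at $x_i$. The angle $\theta_{ij}=\arccos\langle x_i,x_j\rangle$ is the spherical distance between agents $i$ and $j$.

\begin{definition}
Let $x$ be an equilibrium of a smooth vector field on $(\Sn)^N$. Its \emph{spectral abscissa} $\eta(x)$ is the largest real part of an eigenvalue of the linearization at $x$. We call $x$ \emph{exponentially unstable} when $\eta(x)>0$.
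\end{definition}

\subsection{The Lohe model}

\noindent The agents obey
\begin{equation}\label{eq:lohe}
\dot x_i=\Omega_ix_i+\sum_{j\in\Ni}k_{ij}\bigl(x_j-\langle x_i,x_j\rangle x_i\bigr),\quad i\in\V,
\end{equation}
with skew-symmetric frequency matrices $\Omega_i\in\R^{(n+1)\times(n+1)}$ and gains $k_{ij}=k_{ji}>0$. We measure coupling and drift by
\[
K=\min_{\{i,j\}\in\E}k_{ij},\qquad
\omega=\Bigl(\sum_{i\in\V}\|\Omega_i\|_2^2\Bigr)^{1/2}.
\]

\subsection{Notions of synchronization}

\noindent Agents with different frequencies cannot in general stay in exact agreement. A weaker form of cohesion is that they share an open hemisphere. The theorem concerns the equilibria where even this fails.

\begin{definition}
An equilibrium $x=(x_i)_{i\in\V}$ is \emph{dispersed} if for every $y\in\Sn$ some agent satisfies $\langle x_i,y\rangle\leq0$.
\end{definition}

Disagreement across an edge will be measured by
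\[
\phi(\theta)=(n-1-\cos\theta)(1-\cos\theta).
\]
We have $\phi=(n-2)u+u^2$, where $u(\theta)=1-\cos\theta$. The function $u$ vanishes at $0$, increases on $[0,\pi]$, and is convex on $[0,\pi/2]$. For $n\geq2$, $\phi$ therefore has the same three properties.

\section{MAIN RESULTS}

\noindent We state the theorem and show how it follows from three relations. These are proved in full in Appendices A--D.

\begin{theorem}[{\cite[Theorem~5]{mpg}}]\label{th:main}
Consider \eqref{eq:lohe} on a connected undirected network, with $n\geq2$ and
\begin{equation}\label{eq:small}
\omega<\tfrac{K}{n+1}\bigl(n-1-\cos\tfrac\pi N\bigr)\bigl(1-\cos\tfrac\pi N\bigr).
\end{equation}
Then every dispersed equilibrium $x$ is exponentially unstable. More precisely,
\begin{equation}\label{eq:rate}
\eta(x)\geq\tfrac{K}{n+1}\phi\bigl(\tfrac\pi N\bigr)-\omega>0.
\end{equation}
\end{theorem}

Since $u(\pi/N)\leq\pi^2/(2N^2)$, the threshold in \eqref{eq:small} is $\mathcal{O}(K/N^4)$ when $n=2$ and $\mathcal{O}(K/N^2)$ when $n\geq3$.

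\emph{Proof outline:} Let $B$ be the symmetric part of the linearization (Appendix A), and let $Q$ be the $N\times N$ block matrix with every block equal to $I_{n+1}$. A direct calculation (Appendix B) gives
\begin{equation}\label{eq:trace}
\tr(BQ)=2\sum_{\{i,j\}\in\E}k_{ij}\phi(\theta_{ij}).
\end{equation}
Since $x$ is dispersed, Jensen's inequality (Appendix C) gives
\begin{equation}\label{eq:lower}
2\sum_{\{i,j\}\in\E}\phi(\theta_{ij})\geq N\phi\bigl(\tfrac\pi N\bigr).
\end{equation}
With $\alpha=\max\{\eta(x),0\}$, the Cauchy--Schwarz inequality (Appendix D) gives
\begin{equation}\label{eq:upper}
\tr(BQ)\leq N(n+1)(\alpha+\omega).
\end{equation}
Together these say that $\alpha\geq\frac K{n+1}\phi(\frac\pi N)-\omega$, which is positive by \eqref{eq:small}. Hence $\alpha=\eta(x)$, and \eqref{eq:rate} follows.\hfill$\blacksquare$

\begin{remark}
The theorem is proved here for the induced norm, as it is stated in \cite{mpg}. The perturbation step in \cite{mpg} asserts that adding a skew-symmetric $S$ to a symmetric $B$ moves the spectral abscissa by at most the norm of $S$. This is true for the Frobenius norm \cite{kahan}, but not for the induced norm. For example, let $B+S$ be the strictly upper triangular $3\times3$ matrix with all three upper entries equal to $2$. The abscissa moves from $2$ to $0$, while $\|S\|_2=\sqrt3$. Converting $\|\Omega_i\|_F$ to $\|\Omega_i\|_2$ can cost a factor of up to $\sqrt{n+1}$. Estimating the trace directly avoids this loss.
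\end{remark}

\begin{remark}
Two variants that appear in \cite{mpg} are also covered. First, the linearization is written there with $\Omega_i$ in place of the blocks $P_i\Omega_iP_i$ of Appendix A. Appendix D applies word for word to that matrix, so its spectral abscissa also satisfies \eqref{eq:rate}. Second, the appendix of \cite{mpg} works with $2K$ where the theorem has $K$. Appendix E, which is not needed for Theorem~\ref{th:main}, shows that \eqref{eq:small} and \eqref{eq:rate} may be read with $2K$ as well.
\end{remark}

\section{FUTURE WORK}

\noindent The proof discards all edges outside one path, and it uses the equilibrium equations only to define the linearization. Retaining more of either may give a larger threshold. We make no claim that the dependence on $N$ in \eqref{eq:small} is optimal, and it would be interesting to determine the best order, particularly for $n=2$.

\section*{APPENDIX}

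\subsection*{A. The linearized system}

\noindent Let $F_i$ be the right-hand side of \eqref{eq:lohe}. Its derivative along a tangent vector $v=(v_i)_{i\in\V}$, $v_i=P_iv_i$, is
\[
\Omega_iv_i+\sum_{j\in\Ni}k_{ij}(v_j-\cos\theta_{ij}\,v_i)
\]
plus a multiple of $x_i$. Differentiating $\langle x_i,F_i\rangle=0$ shows that at an equilibrium this derivative is orthogonal to $x_i$, so applying $P_i$ does not change it. The linearization is thus the restriction to the tangent space of $A=B+S$, where $S=\diag(P_i\Omega_iP_i)_{i\in\V}$ and $B$ has blocks
\[
B_{ii}=-\sum_{j\in\Ni}k_{ij}\cos\theta_{ij}\,P_i,\quad
B_{ij}=k_{ij}P_iP_j\ \ (j\in\Ni),
\]
all other blocks being zero. The matrix $B$ is symmetric and $S$ is skew-symmetric. Since $A$ vanishes on the normal space, the largest real part of its eigenvalues is $\alpha=\max\{\eta(x),0\}$.

\subsection*{B. The trace of the symmetric part}

\noindent We have $\tr P_i=n$ and $\tr(P_iP_j)=n-1+\cos^2\theta_{ij}$. Hence $\tr(BQ)=\sum_{i,j}\tr B_{ij}$ equals
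\[
2\sum_{\{i,j\}\in\E}k_{ij}\bigl(n-1+\cos^2\theta_{ij}-n\cos\theta_{ij}\bigr).
\]
The expression in parentheses is $\phi(\theta_{ij})$, which proves \eqref{eq:trace}.

\subsection*{C. The lower bound}

\noindent Let $r$ be a middle node of a longest path in a spanning tree. If that path has $\ell\leq N-1$ edges, then every node is within $\lceil\ell/2\rceil\leq N/2$ edges of $r$, or else the tree would contain a longer path.

Since $x$ is dispersed, some agent makes an angle of at least $\pi/2$ with $x_r$. Join it to $r$ by a path with $m\leq N/2$ edges. By the triangle inequality, the angles on these edges add up to at least $\pi/2$. Scale them down to numbers $t_1,\ldots,t_m$ with sum exactly $\pi/2$. Listing each $t_l$ twice and appending $N-2m$ zeros gives $N$ numbers in $[0,\pi/2]$ with mean $\pi/N$. Monotonicity of $\phi$, the value $\phi(0)=0$, and Jensen's inequality now yield \eqref{eq:lower}:
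\[
2\sum_{\{i,j\}\in\E}\phi(\theta_{ij})\geq2\sum_{l=1}^m\phi(t_l)\geq N\phi\bigl(\tfrac\pi N\bigr).
\]

\subsection*{D. The upper bound}

\noindent Every square matrix is upper triangular in some complex orthonormal basis (Schur form, \cite[Theorem~2.3.1]{horn}). Choose such a basis for $A=B+S$, and let $b_{\mu\nu}$, $s_{\mu\nu}$, $q_{\mu\nu}$ be the entries of $B$, $S$, $Q$ in it.

Below the diagonal, $b_{\mu\nu}=-s_{\mu\nu}$. As $B$ is Hermitian and $S$ is skew-Hermitian, it follows that $|b_{\mu\nu}|=|s_{\mu\nu}|$ for all $\mu\neq\nu$. On the diagonal, $b_{\mu\mu}$ is the real part of an eigenvalue of $A$, so $b_{\mu\mu}\leq\alpha$. Also $q_{\mu\mu}\geq0$, because $Q=[I\,\cdots\,I]^\top[I\,\cdots\,I]$ is positive semidefinite. By the Cauchy--Schwarz inequality,
\begin{align*}
\tr(BQ)&=\sum_\mu b_{\mu\mu}q_{\mu\mu}+\sum_{\mu\neq\nu}b_{\mu\nu}q_{\nu\mu}\\
&\leq\alpha\tr Q+\|S\|_F\|Q\|_F.
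\end{align*}
In the original basis we read off $\tr Q=N(n+1)$ and $\|Q\|_F=N\sqrt{n+1}$. The $i$th diagonal block of $S$ has $n+1$ columns, each of length at most $\|\Omega_i\|_2$, so $\|S\|_F\leq\sqrt{n+1}\,\omega$. This proves \eqref{eq:upper} and completes the proof of Theorem~\ref{th:main}.\hfill$\blacksquare$

\subsection*{E. An optional factor of two}

\noindent To replace $K$ by $2K$ in Theorem~\ref{th:main}, it suffices to prove \eqref{eq:lower} without the factor $2$ on its left-hand side.

Regard each edge $\{i,j\}$ of a spanning tree as a segment of length $\theta_{ij}$, mapped onto a shortest arc from $x_i$ to $x_j$. Take a path of greatest length $L$ in this tree. Every node is within tree distance $L/2$ of the midpoint of this path, or else there would be a longer path. All agents are therefore within angle $L/2$ of the image of the midpoint, and dispersion forces $L\geq\pi$.

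The path has at most $N-1$ edges. Scale their angles down so that they sum to $\pi$, and replace a largest one, $t$, by two copies of $t/2$. Neither step increases the sum of the values of $\phi$. For the second step, note that
\[
u(t)=2\bigl(1+\cos\tfrac t2\bigr)u\bigl(\tfrac t2\bigr)\geq2u\bigl(\tfrac t2\bigr),
\]
so that $\phi(t)\geq2\phi(t/2)$. After appending zeros we have $N$ numbers in $[0,\pi/2]$ with mean $\pi/N$. Jensen's inequality gives $\sum_{\{i,j\}\in\E}\phi(\theta_{ij})\geq N\phi(\pi/N)$, as required.\hfill$\blacksquare$

\end{document}
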